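# Prediction with Advice of Unknown Number of Contenders

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regret bounds charge Learner for $1/\epsilon$ Experts when he competes with the best $\epsilon$-fraction, even if almost all the others fell out of the race long ago. We prove a bound that counts, at each step, only the Experts still in contention. One algorithm without parameters achieves it for all loss sequences, horizons and quantiles, and it is never worse than the bound of Chernov and Vovk. For every non-increasing schedule of the number of contenders and every sufficiently large horizon $T$, the bound is optimal up to an additive $O(\sqrt T)$.

## 1 INTRODUCTION

This paper concerns prediction with expert advice (PEA) and decision-theoretic online learning (DTOL); see Cesa-Bianchi and Lugosi (2006) for background. Learner repeatedly spreads a unit of weight over a pool of Experts. Each Expert suffers a loss in $[0,1]$, and Learner suffers the weighted average.

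Chaudhuri et al. (2009) proposed comparing Learner's cumulative loss $L_T$ with the loss $L_T^\epsilon$ that an $\epsilon$-fraction of Experts manage not to exceed. Theorem 3 of Chernov and Vovk (2010) guarantees, for all $T$ and $\epsilon$ and a pool of any size,

$$L_T\le L_T^\epsilon+2\sqrt{T\ln\frac1\epsilon}+7\sqrt T.\tag{1}$$

Later quantile bounds reduce the constant 2 or replace $T$ by a variance, but they keep $1/\epsilon$ as the effective number of Experts. This number is unchanged when all Experts are duplicated. However, it grows without limit when hopeless Experts are added, and (1) charges for them forever.

We count only *contenders*: roughly, the Experts whose own losses still satisfy the guarantee promised to Learner. Let $a_t$ be their fraction at step $t$. It is determined by the Experts' past losses, and Experts may leave and re-enter contention freely. Our main result (Theorem 1) is

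$$L_T\le L_T^\epsilon+\Lambda\Bigl(\ln_+\frac{a_1}{\epsilon},\dots,\ln_+\frac{a_T}{\epsilon}\Bigr)+7\sqrt T,\tag{2}$$

where $\Lambda$ is the explicit function (3). Thus the effective number of Experts at step $t$ becomes $a_t/\epsilon$. For example, if $a_t\le a$ after step $T_0$, the middle term is at most

$$\sqrt{\frac T2\ln_+\frac a\epsilon}+\sqrt{\frac{T_0}2\ln\frac1\epsilon}.$$

It never exceeds $\sqrt{(T/2)\ln(1/\epsilon)}$, so (2) implies (1). The gain can be unbounded: in Corollary 3, (2) gives regret $O(\sqrt T)$ where every bound of the form (1) gives order $\sqrt{T\ln T}$. Theorem 4 shows that $\Lambda$ is the right function. For every non-increasing schedule of $a_t/\epsilon$, even a Learner who knows the schedule cannot beat (2) by more than an absolute constant times $\sqrt T$.

The algorithm follows the regularized leader. Its regularizer is built online, by smoothing the right-hand side of (2) as a function of $\ln(1/\epsilon)$.

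Section 2 defines contenders. Subsection 3.1 gives the algorithm, Subsections 3.2 and 3.3 prove the upper and lower bounds, and Subsection 3.4 relates them to earlier work. The technical lemmas are proved in Section 4.

## 2 NOTATION AND SETUP

We write $z_+=\max(z,0)$ and $\ln_+z=(\ln z)_+$. Experts form a probability space $(\mathcal N,p)$, and the *weight* of a set of Experts is its measure.

---
**Protocol 1** DTOL with weighted Experts

$L_0:=0$; $L_0^n:=0$ for $n\in\mathcal N$.
**for** $t=1,2,\dots$ **do**
 Learner announces a probability density $x_t$ with respect to $p$.
 Reality announces a measurable $\omega_t:\mathcal N\to[0,1]$.
 $L_t:=L_{t-1}+\int x_t\omega_t\,dp$.
 $L_t^n:=L_{t-1}^n+\omega_t(n)$ for $n\in\mathcal N$.
**end for**

---

For $\epsilon\in(0,1]$, let $L_t^\epsilon$ be the least $L$ with $p\{n:L_t^n\le L\}\ge\epsilon$.

Upper bounds for Protocol 1 carry over to the bounded convex compact PEA games of Chernov and Vovk (2010), since there every mixture of decisions is dominated by a single decision. Weights with sum less than 1 can be normalized, which only decreases $L_t^\epsilon$.

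Given $c_1,\dots,c_t\in(0,1]$, define for $h_1,\dots,h_t\ge0$

$$\Lambda(h_1,\dots,h_t)=\int_0^\infty\min_{S\subseteq\{1,\dots,t\}}\Bigl\{\frac18\sum_{s\in S}c_s^2+\frac1{\eta^2}\max_{s\notin S}h_s\Bigr\}\,d\eta,\tag{3}$$

where an empty maximum is 0. This is non-decreasing in every $h_s$ and $c_s$. We have $\int_0^\infty\min(v/8,h/\eta^2)\,d\eta=\sqrt{vh/2}$. So for any partition $I_1,I_2,\dots$ of the steps, restricting $S$ to unions of cells gives

$$\Lambda(h_1,\dots,h_t)\le\sum_j\sqrt{\frac12\Bigl(\sum_{s\in I_j}c_s^2\Bigr)\max_{s\in I_j}h_s}.\tag{4}$$

We define the set $A_t$ of contenders, its weight $a_t$, and the number $c_t$ recursively. Put

$$\Lambda_t^\delta=\Lambda\bigl(\ln_+(a_1/\delta),\dots,\ln_+(a_t/\delta)\bigr),\qquad V_t=\sum_{s\le t}c_s^2.$$

Let $\bar\Lambda_t^\delta$ be $\Lambda_t^\delta$ computed with 1 in place of both $a_t$ and $c_t$. It depends only on earlier steps, and

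$$\Lambda_t^\delta\le\bar\Lambda_t^\delta\le\sqrt{(t/2)\ln(1/\delta)}.$$

Expert $n$ is a *contender at step $t$* if

$$L_{t-1}^n\le L_{t-1}^\delta+\bar\Lambda_t^\delta+5\sqrt t\qquad\text{for all }\delta\in(0,1].\tag{5}$$

Taking a $\delta$ that nearly minimizes the right-hand side shows that $a_t\ge\delta>0$.

Finally, $c_t\in(0,1]$ is any number, known to Learner before his move, such that $|\omega_t(m)-\omega_t(n)|\le c_t$ for all $m,n\in A_t$. The choice $c_t=1$ is always valid and is our default. Smaller values are available when there is only one contender or, in PEA, when the contenders' decisions nearly agree.

## 3 ALGORITHM AND BOUNDS

### 3.1 THE ALGORITHM

Put $k_s=\ln(1/a_s)$. For $k\in\mathbb R$ and $\eta>0$ let

$$U_t(k,\eta)=\min_{S\subseteq\{1,\dots,t\}}\Bigl\{\frac18\sum_{s\in S}c_s^2+\frac1{\eta^2}\max_{s\notin S}(k-k_s)_+\Bigr\},\qquad U_0=0.\tag{6}$$

Then $\Lambda_t^\delta=\int_0^\infty U_t(\ln(1/\delta),\eta)\,d\eta$. We smooth each layer $\eta$ on its own scale. Let $\zeta$ have the Laplace density $\frac12e^{-|z|}$, and put

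$$Z_{t,\eta}=\sigma(\zeta+3\ln\sigma),\qquad\text{where }\sigma=\sigma_t(\eta)=\bigl(\eta\sqrt{V_t}/2\bigr)^{1/2}.$$

The regularizer $f_t$ is defined by

$$G_t(k)=\int_0^\infty\mathrm E\,U_t\bigl(k+(Z_{t,\eta})_+,\eta\bigr)\,d\eta,\qquad f_t(x)=\int_0^xG_t(\ln y)\,dy,$$

with $G_0=f_0=0$. Learner's weights are difference quotients of its conjugate:

$$\phi_t(r)=\max_{x\ge0}\bigl(rx-f_t(x)\bigr),\qquad\chi_t(r)=\frac{\phi_t(r+c_t/2)-\phi_t(r-c_t/2)}{c_t}.$$

---
**Algorithm 1**

1: **for** $t=1,2,\dots$ **do**
2:  Find $A_t$ from (5), and get $a_t$ and $c_t$.
3:  Find $\theta_t$ such that $\int\chi_t(\theta_t-L_{t-1}^n)\,p(dn)=1$.
4:  Output $x_t(n):=\chi_t(\theta_t-L_{t-1}^n)$.
5:  Get $\omega_t$.
6: **end for**

---

By Lemma 5, $\chi_t$ is continuous and rises from 0 to $\infty$. Since $L_{t-1}^n$ is bounded, the equation in line 3 has a solution.

### 3.2 BOUNDS ON $\epsilon$-QUANTILE REGRET

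**Theorem 1.** *For every sequence of losses, every $T$ and every $\epsilon\in(0,1]$, Algorithm 1 achieves*

$$L_T\le L_T^\epsilon+\Lambda_T^\epsilon+7\sqrt{V_T}.\tag{7}$$

*In particular, if $a_t\le a$ whenever $T_0<t\le T$, then*

$$L_T\le L_T^\epsilon+\sqrt{\frac T2\ln_+\frac a\epsilon}+\sqrt{\frac{T_0}2\ln\frac1\epsilon}+7\sqrt{V_T}.\tag{8}$$

*Proof.* Fix $t$ and put $r_n=\theta_t-L_{t-1}^n$. We first show that only contenders matter. Since $\chi_t$ is non-decreasing, line 3 gives $\delta\,\chi_t(\theta_t-L_{t-1}^\delta)\le1$ for every $\delta$. Lemma 5(c) and 5(a) then give

$$\theta_t\le L_{t-1}^\delta+G_t\bigl(\ln\tfrac1\delta\bigr)+\tfrac12\le L_{t-1}^\delta+\bar\Lambda_t^\delta+\tfrac{27}8\sqrt t+\tfrac12.$$

If $n\notin A_t$, then (5) fails for some $\delta$, so $r_n<\frac12-\frac{13}8\sqrt t<-1$. Hence $\phi_t$ vanishes on $(-\infty,r_n+1]$, and $x_t(n)=0$.

Let $\mu$ be the midpoint of $\inf_{A_t}\omega_t$ and $\sup_{A_t}\omega_t$. Put $\bar\phi_t(r)=\frac12\bigl(\phi_t(r+c_t/2)+\phi_t(r-c_t/2)\bigr)$. For every $n$,

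$$\phi_t\bigl(r_n+\mu-\omega_t(n)\bigr)\le\bar\phi_t(r_n)+\bigl(\mu-\omega_t(n)\bigr)x_t(n).\tag{9}$$

For contenders this is convexity, since $|\mu-\omega_t(n)|\le c_t/2$. For the other Experts all terms are zero.

Consider the potential

$$\Phi_t=\inf_x\int\bigl(x(n)L_t^n+f_t(x(n))\bigr)\,p(dn),$$

where $x$ ranges over probability densities, so that $\Phi_0=0$. The definition of $\phi_t$ and (9) give

$$\Phi_t\ge\theta_t+\mu-\int\phi_t(\theta_t+\mu-L_t^n)\,dp\ge\theta_t-\int\bar\phi_t(r_n)\,dp+\int x_t\omega_t\,dp.$$

Substituting $x=x_t$ in the definition of $\Phi_{t-1}$ gives

$$\Phi_{t-1}\le\theta_t-\int\bigl(r_nx_t(n)-f_{t-1}(x_t(n))\bigr)\,dp.$$

We subtract and apply Lemma 9 to each contender:

$$\begin{aligned}
\int x_t\omega_t\,dp-(\Phi_t-\Phi_{t-1})&\le\int_{A_t}\bigl(\bar\phi_t(r_n)+f_{t-1}(x_t(n))-r_nx_t(n)\bigr)\,dp\\
&\le\frac{c_t^2}{\sqrt{V_t}}\int_{A_t}\Bigl(\frac32x_t+\frac1{4a_t}\Bigr)dp=\frac74\cdot\frac{c_t^2}{\sqrt{V_t}}.
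\end{aligned}$$

Since $\sum_{t\le T}c_t^2/\sqrt{V_t}\le2\sqrt{V_T}$, we obtain $L_T\le\Phi_T+\frac72\sqrt{V_T}$.

Let $q\ge\epsilon$ be the weight of $\{n:L_T^n\le L_T^\epsilon\}$. The density equal to $1/q$ on this set shows that

$$\Phi_T\le L_T^\epsilon+qf_T(1/q)\le L_T^\epsilon+G_T\bigl(\ln\tfrac1\epsilon\bigr)\le L_T^\epsilon+\Lambda_T^\epsilon+\tfrac{27}8\sqrt{V_T}.$$

As $\frac72+\frac{27}8<7$, this proves (7). Bound (8) follows from (4) with two cells. □

**Remark 1.** Let $u$ be a probability measure with density $x$. By Lemma 5(a), (4) and Jensen's inequality,

$$\int f_T(x)\,dp\le\Bigl(\frac{V_T}2\int_{x>1}(x\ln x-x+1)\,dp\Bigr)^{1/2}+\frac{27}8\sqrt{V_T}.$$

So the regret to the mixture $u$ is at most $\sqrt{V_T\,\mathrm{KL}(u\|p)/2}+7\sqrt{V_T}$.

We give two applications. In neither is the algorithm told that the assumptions hold. The first is the semi-adversarial setting of Bilodeau et al. (2023).

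**Corollary 2.** *Let there be $N\ge2$ equally weighted Experts with random losses, and let $I$ be a set of $N_0$ of them. Suppose that for each $n\notin I$ there is a fixed mixture of Experts whose expected loss at every step, given the past, is smaller than that of $n$ by at least $\Delta>0$. Take $c_t=1/t$ when there is one contender and $c_t=1$ otherwise. Then*

$$\mathrm E\bigl(L_T-\min_nL_T^n\bigr)\le\sqrt{\frac T2\ln N_0}+7\sqrt T+O\Bigl(\frac{\ln N}\Delta\Bigr).$$

*If $N_0=1$, the term $7\sqrt T$ can be dropped.*

*Proof.* Let $\Gamma_s$ be the cumulative loss of $n\notin I$ minus that of its mixture. By Hoeffding's lemma, $\exp(-\Delta\Gamma_s/2+3\Delta^2s/8)$ is a supermartingale. By Ville's inequality, with probability at least $1-Ne^{-\Delta^2m/8}$, every $n\notin I$ trails the best Expert by more than $\Delta s/2$ at all times $s\ge m$. This violates (5) with $\delta=1/N$ once $s$ exceeds a constant times $\Delta^{-2}\ln N$.

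So the last step $T_0$ with a contender outside $I$ satisfies $\mathrm ET_0=O(\Delta^{-2}\ln N)$. Apply (8) with $\epsilon=1/N$ and $a=N_0/N$, followed by Jensen's inequality. If $N_0=1$, then $V_T\le T_0+2$. □

The second application has no gap. It models a $d$-dimensional family of Experts, with $b(n)$ the distance to the best parameter.

**Corollary 3.** *Let $d\ge1$, and let $b:\mathcal N\to[0,1]$ satisfy $p\{b\le r\}=r^d$ for $r\in[0,1]$. Suppose that $|L_t^n-M_t-tb(n)|\le\sqrt{dt}$ for some numbers $M_t$ and all $n,t$. Then $L_T-\inf_nL_T^n=O(\sqrt{dT})$.*

*Proof.* We show by induction that $a_s\le(K\sqrt{d/s})^d$, where $K\ge3$ is a large absolute constant. This is clear for $s=1$. Assume it for $s\le t$, and take $\delta=\min(1,\sqrt{d/t})^d$. Then

$$L_t^\delta\le M_t+2\sqrt{dt},\qquad\ln_+(a_s/\delta)\le d\ln\bigl(K\sqrt{t/s}\bigr)\quad(s\le t).$$

Use (4) with the cells $(2^{-j-1}t,2^{-j}t]$, $j\ge0$, and the extra cell $\{t+1\}$. It shows that $\Lambda_t^\delta$ and $\bar\Lambda_{t+1}^\delta$ are $O(\sqrt{dt\ln K})$. By (5), every contender at step $t+1$ has $b(n)=O(\sqrt{(d/t)\ln K})$. For large $K$ this is at most $K\sqrt{d/(t+1)}$, which completes the induction. Finally, apply (7) with $t=T$ and $\epsilon=\delta$. □

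In this setting $L_T^\epsilon-\inf_nL_T^n\ge T\epsilon^{1/d}-2\sqrt{dT}$. For every $\epsilon$, either $\epsilon^{1/d}\ge T^{-1/4}$ or $\ln(1/\epsilon)\ge\frac d4\ln T$. So as $T\to\infty$, a bound of the form (1), with any positive constants, gives nothing better than order $\sqrt{dT\ln T}$.

### 3.3 LOWER BOUND

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $p$ be Lebesgue measure on $[0,1]$, let $c_t=1$, and let $h:[0,1]\to[0,\infty)$ be non-increasing. There is an $\epsilon>0$ such that, for all sufficiently large $T$ and against any Learner, Reality can ensure that $\ln_+(a_t/\epsilon)\le h(t/T)$ for all $t\le T$ and*

$$L_T\ge L_T^\epsilon+\Lambda\bigl(h(1/T),\dots,h(T/T)\bigr)-C\sqrt T.$$

*Proof.* We first replace $h$ by a convex polygon lying safely below it. Put

$$F(y)=\min\Bigl\{y^2/8,\ \inf_{s\in[0,1]}\bigl(h(s)+sy^2/8\bigr)\Bigr\}.$$

Taking initial segments for $S$ in (3) and substituting $\eta=y/\sqrt T$, we get

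$$\Lambda\bigl(h(1/T),\dots,h(T/T)\bigr)\le\sqrt T\int_0^\infty F(y)\,y^{-2}\,dy.\tag{10}$$

Let $C_0$ be the constant of Lemma 10. For $i\ge1$ put

$$y_i=i^2,\qquad\rho_i=(C_0+3)i^{3/2},\qquad\ell_i(s)=F(y_i)-sy_i^2/8.$$

Then $\ell_i\le h$ on $[0,1]$ and $\ell_i(1)\le0$. The function $H=\max_i(\ell_i-\rho_i)_+$ on $[0,1]$ is convex and vanishes at 1. It has finitely many linear pieces, because $F\le h(0)$. Let $n_i\ge0$ be the length of the piece on which $H=\ell_i-\rho_i$. Convexity gives

$$F_H(y):=\min_{s\in[0,1]}\bigl(H(s)+sy^2/8\bigr)=\frac18\sum_in_i\min(y_i^2,y^2),$$

so $\int_0^\infty F_H(y)y^{-2}dy=\frac14\sum_in_iy_i$.

Both $F$ and $F_H$ are concave functions of $y^2$, and $F_H(y_i)\ge F(y_i)-\rho_i$. Let $\beta_i$ be the decrease of the slope of $F$, as a function of $y^2$, inside $(y_i^2,y_{i+1}^2)$. Then $\sum_i\beta_i\le1/8$. Comparing both functions with their chords gives

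$$F(y)-F_H(y)\le\beta_i(y^2-y_i^2)+\rho_{i+1}\qquad(y_i\le y\le y_{i+1}).$$

Also $\int_{y_i}^{y_{i+1}}(1-y_i^2/y^2)\,dy=(y_{i+1}-y_i)^2/y_{i+1}\le4$. Therefore

$$\int_0^\infty\frac{F(y)}{y^2}dy-\frac14\sum_in_iy_i\le\frac18+\frac12+\sum_i\rho_{i+1}\Bigl(\frac1{i^2}-\frac1{(i+1)^2}\Bigr),\tag{11}$$

and the right-hand side is a finite absolute constant.

Now we describe Reality's strategy. Put $\epsilon=e^{-H(0)}$. Cut piece $i$ into at most $1+in_i$ blocks, each of length $\lambda\le1/i$. A block lasts $m=\lambda T+O(1)$ steps. Over it $H$ decreases by $z^2/2$, where $z=y_i\sqrt\lambda/2\le i^{3/2}/2$.

All Experts start alive, and dead Experts always suffer loss 1. At each step of a block, Reality splits every class of live Experts with a common history into two halves of equal weight. She gives loss 1 to the half on which Learner has put more mass, and 0 to the other. Under $p$, the partial sums of $1-2\omega_t(n)$ within the block thus form a simple random walk. Reality kills Experts by the rule of Lemma 10. At the end of the block she kills further Experts, so that exactly the fraction $e^{-z^2/2}$ of those entering it survive. After the last block, live Experts suffer loss $1/2$.

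Learner loses at least $1/2$ at every step, and the final survivors have weight $\epsilon$. In each block a survivor's loss is below $m/2$ by at least

$$\tfrac12\sqrt m\,(z-\kappa/z)=\sqrt T\bigl(y_i\lambda/4-\kappa/y_i+o(1)\bigr),$$

with $\kappa$ as in Lemma 10. The sum of $\kappa/y_i$ over all blocks is at most

$$\sum_i(1+in_i)\,\frac{C_0+2\ln(1+i^{3/2})}{i^2},$$

which is bounded by an absolute constant since $\sum_in_i\le1$. With (10) and (11), this gives the claimed regret.

It remains to bound $a_t$. We have $z+\kappa\le3z+C_0\le\rho_i-1$. By Lemma 10, the live weight at a time $t'$ within piece $i$ is therefore at most

$$\epsilon\exp\bigl(\ell_i(t'/T)-1+o(1)\bigr).$$

After the last block it is $\epsilon$.

In the rest of the proof, constants may depend on $h$. Live Experts have $|L_t^n-t/2|=O(\sqrt T)$ and total weight at least $\epsilon$. For a dead Expert, $L_t^n-t/2$ grows by $1/2$ per step. By (5) with $\delta=\epsilon$, all contenders at step $t$ were thus alive at a common time $t'\ge t-O(\sqrt T)$. For large $T$ it follows that either $a_t\le\epsilon$ or $\ln(a_t/\epsilon)\le\ell_i(t/T)\le h(t/T)$. □

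### 3.4 DISCUSSION OF BOUNDS

For a known horizon, Orabona and Pál (2016) reduced the leading term of (1) to $\sqrt{3T\ln(1/\epsilon)}$. The best published leading term we know is $\sqrt{2T\ln(1/\epsilon)}$, uniformly in $T$, due to Harvey et al. (2024) and Zhang et al. (2022). With $a=1$ and $T_0=0$, bound (8) halves it and meets the leading term of the lower bound of Negrea et al. (2021). This is the case of Theorem 1 in which no Expert ever leaves contention. The point of the theorem is what it gains in all other cases.

The closest work on discounting bad Experts concerns stochastic constraints. Mourtada and Gaïffas (2019) showed that exponential weights with a decreasing rate have regret $O(\Delta^{-1}\ln N)$ for independent identically distributed losses with gap $\Delta$. Bilodeau et al. (2023) introduced the semi-adversarial setting. Negrea et al. (2021) obtained $O(\sqrt{T\ln N_0}+\Delta^{-1}\ln N)$ there, with a refinement for unequal gaps.

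These results concern the best of finitely many Experts, and Negrea et al. use separate algorithms for semi-adversarial and quantile regret. Algorithm 1 has both guarantees. Its bound holds for individual sequences, for all quantiles and for arbitrary pools, and Theorem 4 matches it up to $O(\sqrt T)$. Replacing a prior mass by a ratio of prior masses is analogous to localization in statistical learning (Catoni, 2007).

Another line of work replaces $T$ by a data-dependent quantity (Luo and Schapire, 2015; Koolen and van Erven, 2015; Freund et al., 2026; Luo, 2026). Those bounds keep the factor $\ln(1/\epsilon)$ and are incomparable with (7).

Several of our tools are borrowed. Mixing over $\eta$ appears in Chernov and Vovk (2010), and regularizers of the form $\int f(x)\,dp$ were applied to quantile regret by Negrea et al. (2021). Weights given by difference quotients of a potential are used by Luo and Schapire (2014) and Harvey et al. (2020). Formula (12) below is known in differential privacy (Balle et al., 2018). The lower bound combines the classical random-walk adversary with killing below a moving barrier, in the spirit of Brunet and Derrida (1997).

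We do not claim that (7) is optimal when $a_t$ is not monotone. We have not optimized the constant 7 or studied the cost of computing $\chi_t$.

## 4 REGULARIZERS AND RANDOM WALKS

### 4.1 PROPERTIES OF THE REGULARIZER

As a function of $k$, $U_t(k,\eta)$ is continuous and piecewise linear, with finitely many pieces of slope $0$ or $\eta^{-2}$. We write $U_t'$ for this slope. Deleting step $t$ from (6) shows that $U_t\ge U_{t-1}$.

Put $\sigma_0=e^{-\zeta/3}$, so that $Z_{t,\eta}=3\sigma\ln(\sigma/\sigma_0)$. Hence $(Z_{t,\eta})_+$ is non-decreasing in $t$, and so are $G_t$ and $f_t$. From $\mathrm Ee^{s\zeta}=1/(1-s^2)$ for $|s|<1$, we get

$$\mathrm E\sigma_0=\mathrm E\sigma_0^{-1}=9/8,\qquad\mathrm E\sigma_0^2=9/5.$$

**Lemma 5.** *Let $t\ge1$.*

*(a) For all $k$, $\;0\le G_t(k)-\int_0^\infty U_t(k,\eta)\,d\eta\le\frac{27}8\sqrt{V_t}$.*

*(b) $G_t$ is non-decreasing and locally absolutely continuous. The function $\phi_t$ is finite, convex, and zero on $(-\infty,0]$. The function $\chi_t$ is continuous, non-negative and non-decreasing.*

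*(c) If $y>0$ and $r-c_t/2>G_t(\ln y)$, then $\chi_t(r)>y$.*

*Proof.* We have $\eta^{-2}d\eta=\sqrt{V_t}\,\sigma^{-3}d\sigma$. So the difference in (a) lies between 0 and

$$\mathrm E\int_0^\infty\frac{(Z_{t,\eta})_+}{\eta^2}\,d\eta=\sqrt{V_t}\;\mathrm E\int_{\sigma_0}^\infty\frac{3\ln(\sigma/\sigma_0)}{\sigma^2}\,d\sigma=3\sqrt{V_t}\;\mathrm E\sigma_0^{-1}=\frac{27}8\sqrt{V_t}.$$

In particular $G_t$ is finite. By Tonelli's theorem it is an indefinite integral of

$$G_t'(k)=\int_0^\infty\mathrm E\,U_t'\bigl(k+(Z_{t,\eta})_+,\eta\bigr)\,d\eta\ge0.$$

Also $G_t(k)\ge\int U_1(k,\eta)\,d\eta=c_1\sqrt{(k-k_1)_+/2}$. Thus $f_t$ is non-negative, convex and superlinear, with $f_t(0)=0$. This gives (b).

Under the assumption of (c), the function $(r-c_t/2)x-f_t(x)$ has positive derivative on $(0,y]$, so its maximizers exceed $y$. They are subgradients of $\phi_t$ at $r-c_t/2$, and hence are at most $\chi_t(r)$. □

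The next lemma explains the form of (6). Above $k_t$, each layer supplies either curvature or growth to the regularizer.

**Lemma 6.** *For each $\eta$ and all but finitely many $k>k_t$, either $U_t'(k,\eta)=\eta^{-2}$ or $U_t(k,\eta)-U_{t-1}(k,\eta)\ge c_t^2/8$.*

*Proof.* Let $k>k_t$ be a point of differentiability, and let $S$ attain the minimum in (6). If $t\in S$, using $S\setminus\{t\}$ for $U_{t-1}$ gives the second alternative. If $t\notin S$, the expression in braces has slope $\eta^{-2}$ near $k$. It touches $U_t$ from above at $k$, which gives the first. □

### 4.2 THE ONE-STEP INEQUALITY

Growth and curvature will be needed at two points a random distance $D$ apart. Lemma 7 shows that smoothing makes this mismatch cheap, and Lemma 8 bounds $D$. Let $g_\eta$ be the density of $Z_{t,\eta}$.

**Lemma 7.** *For $\eta_*>0$ and $D,Y\ge0$,*

$$\int_0^\infty\!\!\int_Y^\infty\min\Bigl\{g_\eta(z),\frac{\eta_*^2}{\eta^2}g_\eta(z-D)\Bigr\}dz\,d\eta\ge2\eta_*-\frac1{\sqrt{V_t}}\Bigl(D^2+\frac{18}5+\frac32Y+\frac29Y^2\Bigr).$$

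*Proof.* For $\rho>0$,

$$\int_{\mathbb R}\min\{g_\eta(z),\rho g_\eta(z-D)\}\,dz=\min\bigl\{1,\ \rho,\ \sqrt\rho\,e^{-D/(2\sigma)}\bigr\}.\tag{12}$$

Indeed, if $|\ln\rho|\ge D/\sigma$, one function lies below the other everywhere. Otherwise they cross once, between their modes, and each side of the crossing contributes $\frac12\sqrt\rho\,e^{-D/(2\sigma)}$.

Take $\rho=\eta_*^2/\eta^2$, substitute $\eta=\eta_*e^s$, and put $m=D/(2\sigma_t(\eta_*))$. The integral of (12) over $\eta$ is

$$\eta_*\int_{\mathbb R}\min\bigl\{e^{-|s|},\exp(-me^{-s/2})\bigr\}ds\ge2\eta_*-\eta_*\int_{\mathbb R}e^{-|s|}\bigl(me^{-s/2}-|s|\bigr)_+ds.$$

The range $s>0$ contributes at most $m^2/2$ to the last integral. With $q=e^{s/2}$, the range $s<0$ contributes

$$2\int_0^1\bigl(m-2q\ln(1/q)\bigr)_+dq\le\tfrac32m^2,$$

because concavity and $\ln2>2/3$ give $2q\ln(1/q)\ge\frac43\min(q,1-q)$. The amount subtracted is thus at most $2\eta_*m^2=D^2/\sqrt{V_t}$.

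Removing the range $z\le Y$ costs at most $\int_0^\infty\mathrm P(Z_{t,\eta}\le Y)\,d\eta$. Since $Z_{t,\eta}\ge3(\sigma-\sigma_0)$ and $\eta=2\sigma^2/\sqrt{V_t}$, this is at most

$$\frac2{\sqrt{V_t}}\,\mathrm E\Bigl(\sigma_0+\frac Y3\Bigr)^2=\frac2{\sqrt{V_t}}\Bigl(\frac95+\frac34Y+\frac19Y^2\Bigr).\qquad\square$$

**Lemma 8.** *Let $R\ge0$ be a random variable with exactly two values and mean 1. Put*

$$\tau=\tfrac12\mathrm E|R-1|,\qquad w(v)=\mathrm E(R-e^v)_+-(1-e^v)_+.$$

*There are a standard exponential variable $\xi$ and a variable $J$ with density at most $w/(2\tau^2)$ such that $D=J+\xi$ satisfies $D\ge0$, $\mathrm ED\le7/4$ and $\mathrm ED^2\le9/2$.*

*Proof.* For some $0<P<Q\le1$, the variable $R$ equals $Q/P$ with probability $P$ and $(1-Q)/(1-P)$ otherwise. Then $\tau=Q-P$ and

$$w(v)=\begin{cases}\bigl((1-P)e^v-(1-Q)\bigr)_+,&v\le0,\\(Q-Pe^v)_+,&v\ge0.\end{cases}$$

Let $I_-=\int_{-\infty}^0w$ and $I_+=\int_0^2w$. For $v\le0$ we have $w(v)\ge(\tau-|v|)_+$, so $I_-\ge\tau^2/2$.

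We claim that $I_-+I_+\ge2\tau^2$. If $Q\le e^2P$, then $w$ vanishes beyond 2, and Pinsker's inequality gives

$$I_-+I_+=Q\ln\frac QP+(1-Q)\ln\frac{1-Q}{1-P}\ge2\tau^2.$$

Otherwise $\rho=P/Q<e^{-2}$, and

$$I_+=Q\bigl(2-(e^2-1)\rho\bigr)\ge\tfrac32Q(1-\rho)^2\ge\tfrac32\tau^2.$$

By convexity, the first inequality needs checking only at $\rho=0$ and $\rho=e^{-2}$, where it amounts to $2\ge1.5$ and $1.135\ldots\ge1.121\ldots$ This proves the claim.

Let $J_-$ have density $w/I_-$ on $(-\infty,0]$. There $e^{-v}w(v)$ is non-decreasing, so $J_-$ stochastically dominates $-\xi$. Couple them so that $-\xi\le J_-\le0$. Let $J_+$ be independent of $\xi$, with density $w/I_+$ on $[0,2]$. This density is non-increasing, so $\mathrm EJ_+\le1$ and $\mathrm EJ_+^2\le4/3$.

Independently, take $J=J_-$ with probability $\alpha=\min\{1,I_-/(2\tau^2)\}\ge1/4$, and $J=J_+$ otherwise. By the claim, the density of $J$ is at most $w/(2\tau^2)$. Finally,

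$$\mathrm ED\le\alpha+2(1-\alpha)\le\tfrac74,\qquad\mathrm ED^2\le2\alpha+\tfrac{16}3(1-\alpha)\le\tfrac92.\qquad\square$$

**Lemma 9.** *For every $r\in\mathbb R$, with $x=\chi_t(r)$,*

$$\bar\phi_t(r)+f_{t-1}(x)-rx\le\frac{c_t^2}{\sqrt{V_t}}\Bigl(\frac32x+\frac1{4a_t}\Bigr).$$

*Proof.* Write $c=c_t$. Let $x_\pm$ attain the maxima defining $\phi_t(r\pm c/2)$. They are subgradients of $\phi_t$, so $x_-\le x\le x_+$. Since $\phi_t(r\pm c/2)=\bar\phi_t(r)\pm cx/2$, we have

$$f_t(x_\pm)=rx_\pm-\bar\phi_t(r)+\tfrac c2|x_\pm-x|.$$

Let $X$ be a random variable with values in $\{x_-,x_+\}$ and mean $x$. Averaging the last identity shows that the lemma is equivalent to

$$\mathrm Ef_t(X)-f_{t-1}(x)\ge\frac c2\,\mathrm E|X-x|-\frac{c^2}{\sqrt{V_t}}\Bigl(\frac32x+\frac1{4a_t}\Bigr).\tag{13}$$

If $X$ is constant, this follows from $f_t\ge f_{t-1}$. Otherwise $x>0$, and we apply Lemma 8 to $R=X/x$. Put $j_1=\ln x-\xi$ and $j_2=\ln x+J=j_1+D$.

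Consider growth first. We have $f_t(x)=x\,\mathrm EG_t(j_1)$, and likewise for $t-1$. Using the monotonicity of $(Z_{t,\eta})_+$ in $t$ and discarding the event $Z_{t,\eta}\le0$, we get

$$\frac{f_t(x)-f_{t-1}(x)}x\ge\mathrm E\int_0^\infty\!\!\int_{j_1}^\infty(U_t-U_{t-1})(k,\eta)\,g_\eta(k-j_1)\,dk\,d\eta.\tag{14}$$

For curvature, write $f_t(y)=G_t(-\infty)y+\int_{\mathbb R}(y-e^j)_+G_t'(j)\,dj$. Then

$$\begin{aligned}
\frac{\mathrm Ef_t(X)-f_t(x)}x&=\int_{\mathbb R}w(v)\,G_t'(\ln x+v)\,dv\ge2\tau^2\,\mathrm EG_t'(j_2)\\
&\ge2\tau^2\,\mathrm E\int_0^\infty\!\!\int_{j_2}^\infty U_t'(k,\eta)\,g_\eta(k-j_2)\,dk\,d\eta.
\end{aligned}\tag{15}$$

Put $\eta_*=4\tau/c$, so that $2\tau^2=c^2\eta_*^2/8$. Add (14) and (15), keep only the range $k>\max(k_t,j_2)$, and apply Lemma 6. With $z=k-j_1$ and $Y=\max(k_t-j_1,D)$, this and Lemma 7 give

$$\begin{aligned}
\frac{\mathrm Ef_t(X)-f_{t-1}(x)}x&\ge\frac{c^2}8\,\mathrm E\int_0^\infty\!\!\int_Y^\infty\min\Bigl\{g_\eta(z),\frac{\eta_*^2}{\eta^2}g_\eta(z-D)\Bigr\}dz\,d\eta\\
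&\ge c\tau-\frac{c^2}{8\sqrt{V_t}}\,\mathrm E\Bigl(D^2+\frac{18}5+\frac32Y+\frac29Y^2\Bigr).
\end{aligned}$$

For $y\ge0$ we have $\mathrm P(k_t-j_1>y)\le e^{-y}/(a_tx)$. Hence

$$\mathrm EY\le\frac74+\frac1{a_tx},\qquad\mathrm EY^2\le\frac92+\frac2{a_tx}.$$

The last expectation is therefore at most

$$\frac92+\frac{18}5+\frac{21}8+1+\Bigl(\frac32+\frac49\Bigr)\frac1{a_tx}\le12+\frac2{a_tx}.$$

Since $\tau x=\frac12\mathrm E|X-x|$, multiplying by $x$ gives (13). □

### 4.3 A KILLED RANDOM WALK

**Lemma 10.** *There is an absolute constant $C_0>0$ such that the following holds for every $z>0$, with $\kappa=C_0+2\ln(1+z)$ and some $M=M(z)$. Let $W_0=0,W_1,\dots,W_m$ be a simple symmetric random walk. Kill it at the first $j$ with*

$$W_j/\sqrt m\notin\bigl(zj/m-1-\kappa/z,\ M\bigr),$$

*and at $j=m$ also if $W_m/\sqrt m\le z-\kappa/z$. Then it survives $j$ steps with probability at most $\exp(-z^2j/(2m)+z+\kappa)$. For all large $m$, it survives all $m$ steps with probability at least $e^{-z^2/2}$.*

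*Proof.* The upper bound is Markov's inequality with $\mathrm Ee^{zW_j/\sqrt m}\le e^{z^2j/(2m)}$.

For the lower bound, let $B$ be a standard Brownian motion and put $b=1+\kappa/z$. It suffices to prove that

$$\pi:=\mathrm P\bigl(B_s>zs-b\text{ for all }s\le1,\ B_1>z-\kappa/z\bigr)>e^{-z^2/2}.$$

Indeed, the strict inequality persists when the condition $\max B<M$ is added with $M$ large. The resulting event is open, so Donsker's theorem applies.

By the Cameron–Martin formula,

$$\pi e^{z^2/2}=\mathrm E\bigl(e^{-zB_1};\ \min_{s\le1}B_s>-b,\ B_1>-\kappa/z\bigr).$$

Given $B_1=v>-\kappa/z$, the probability of reaching $-b$ is $e^{-2b(b+v)}\le e^{-2}$. Restricting to $2\ln z-1<-zB_1<2\ln z$ shows that, for large $z$, the expectation is at least a positive absolute constant times $z$. So it exceeds 1 for all $z\ge z_0$, where $z_0$ does not depend on $C_0$.

For $z\le z_0$, failure of the event implies $\min_{s\le1}B_s\le z-\kappa/z$. If $C_0>z_0^2$, Kolmogorov's inequality gives $1-\pi\le z^2/(C_0-z_0^2)^2$. For $C_0$ large enough, this is less than $1-e^{-z^2/2}$ throughout $(0,z_0]$. □
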